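# Random Inner Loops Make the Local Regularizer Select Wide Global Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally Regularized SGD (LRSGD) adds a proximal penalty to an inner loop of SGD. The penalty has been called unbiased because it leaves the loss unchanged. We ask whether it changes the minimum at which training settles. For isotropic Gaussian gradient noise and a small step size $\eta$, the answer depends on how the length of the inner loop is chosen. With a constant length, the algorithm can spend an exponentially small fraction of its time near the global minimum. With a geometric length, it concentrates on the global minima of every generic landscape, and it chooses among them by width. The choice comes from a new term in the Arrhenius law, of order $\sqrt{\log(1/\eta)/\eta}$ and proportional to the arc length of the steepest descent path from saddle to minimum. We determine this term, with its constant, in every dimension.

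## 1 Introduction

A training loss often has many global minima, and one purpose of regularization is to choose among them. Methods that seek wide minima, such as Entropy-SGD (Chaudhari et al. 2017), usually do so by replacing the loss with another objective. They may therefore give up some empirical risk.

Zhang et al. (2020) proposed a local regularizer to avoid this cost. Their algorithm, LRSGD, repeatedly runs SGD on $f(w)+\frac\lambda2\|w-w_t\|^2$ and then moves the center $w_t$ to the result. The number of inner steps is either constant (LRSGD-C) or geometric (LRSGD-R). They borrowed the geometric law from Lei and Jordan (2017) to simplify a convergence proof. They call the penalty unbiased, and without noise it indeed preserves the critical points of $f$. A noisy algorithm, however, moves between minima, and the penalty resists these moves. We therefore ask: *is the local regularizer still unbiased in the long run, and if so, does it select anything?*

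Several mechanisms of selection are known. The diffusion model of SGD with isotropic noise gives every nondegenerate global minimum a positive limiting probability, determined by its Hessian (Hwang 1980). Azizian et al. (2024; 2025) use large deviations to describe the stationary law and hitting times of discrete SGD. Their estimates have precision $e^{o(1/\eta)}$ and so do not resolve ties. Label noise favors minimizers that are flat in a local, Hessian sense (Damian, Ma, and Lee 2021). Heavy-tailed noise responds to the actual width of a basin, but not to its depth (Şimşekli et al. 2019). The closest result is that of Wang, Oh, and Rhee (2022). They show that clipped heavy-tailed SGD can eliminate narrow minima, though the surviving minima need not be global. In physics, Barbier-Chebbah et al. (2024) derive a correction to the Arrhenius law caused by power-law memory. That correction is additive and leaves the leading escape time unchanged.

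We prove that LRSGD-R ranks minima first by depth and then by width. Let $\sigma^2$ be the noise variance and $\tau=\eta\sigma^2/2$. For the geometric law of Zhang et al., put $\omega\sim\sqrt{\lambda\log(1/\eta)/\tau}$.

1. LRSGD-R needs $\exp\big(\Delta/\tau+(1+o(1))\,\omega L\big)$ rounds on average to leave a well of depth $\Delta$. Here $L$ is the length of the steepest descent path from the saddle to the minimum (Theorem 4.2).
2. Its stationary law concentrates on the global minima that minimize an explicit *width potential* (Theorem 4.4). Of two equally deep wells, it selects the wider with probability tending to one.
3. LRSGD-C is biased. Its stationary law can give exponentially small mass to a neighborhood of the unique global minimum, even when every inner problem is strongly convex (Theorem 4.7).

Since $1\ll\omega\ll1/\tau$, the new term is invisible to a large deviation principle, yet it outweighs any Hessian prefactor. All three results concern the discrete algorithm.

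**Outline.** Section 2 gives the conditions and defines the width potential. Section 3 reviews SGD and states a path-following bound. Section 4 contains the main results, and Section 5 gives examples. Complete proofs are in the supplemental material.

## 2 Preliminaries

**Condition 2.1 (C2.1).** The loss $f\in C^3(\mathbb R^d)$ has bounded third derivatives and satisfies
$$\|\nabla f\|\le G,\qquad \|\nabla^2f\|\le\ell,\qquad \nabla^2f\succeq-\delta I.$$
As $\|x\|\to\infty$, we have $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|>0$.

A *saddle* is a critical point that is not a local minimum. Suppose a nondegenerate saddle $s$ has exactly one negative Hessian eigenvalue. Then two trajectories of $\dot x=-\nabla f(x)$ leave $s$, and we call them its *branches*. We call $s$ a *pass* if its branches lie in different components $\Omega^+(s)$ and $\Omega^-(s)$ of $\{f<f(s)\}$.

**Condition 2.2 (C2.2: generic landscape).** All critical points are nondegenerate. Distinct saddles have distinct values. Both branches of each pass $s$ end at local minima, denoted $m^\pm(s)$.

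There are then finitely many critical points. Local minima may have equal values, and we write $f_*=\min f$. The branches of a pass have finite arc lengths $L^\pm(s)$.

As the level $h$ rises, components of $\{f<h\}$ are created only at local minima and merge only at passes (Milnor 1963). The edges $\{m^+(s),m^-(s)\}$ therefore form a spanning tree on the local minima. Moreover, the minima in $\Omega^+(s)$ are connected to each other by passes lower than $s$, and likewise for $\Omega^-(s)$.

**Definition 2.3 (Width potential).** Let $R$ be the unique function on the local minima such that
$$R(m^+(s))+L^+(s)=R(m^-(s))+L^-(s)\qquad\text{for every pass }s,$$
and whose smallest value on the global minima is $0$.

Across any pass, the minimum with the longer branch has the smaller potential.

**Condition 2.4 (C2.4: isotropic noise).** A stochastic gradient at $x$ equals $\nabla f(x)+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I)$ is drawn afresh.

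We use this model because general noise can already bias SGD toward non-global minima (Azizian et al. 2024), and we want to isolate the effect of the regularizer.

> **Algorithm 1** LRSGD
>
> **for** $t=0,1,\dots$ **do**
>
> $\quad$ Set $x^0=w_t$ and choose $M_t$.
>
> $\quad$ For $k<M_t$, set $x^{k+1}=x^k-\eta\big(\nabla f(x^k)+\lambda(x^k-w_t)+\sigma\xi^k\big)$.
>
> $\quad$ Set $w_{t+1}=x^{M_t}$.
>
> **end for**

One outer iteration is a *round*. We fix $f$, $\sigma$ and $\lambda>\delta$, so that the inner problems are strongly convex, and let $\eta\to0$. The *temperature* is $\tau=\eta\sigma^2/2$. For a critical point $p$, let $B_p$ be the closed ball of radius $\eta^{1/3}$ around $p$. Positive constants $c,C$ do not depend on $\eta$, and all estimates are for sufficiently small $\eta$.

## 3 Escape and Selection of SGD

### Known Results

The diffusion model of SGD is $dX=-\nabla f(X)\,dt+\sqrt{2\tau}\,dB$. Its stationary density is proportional to $e^{-f/\tau}$.

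**Theorem 3.1 (Hwang 1980).** *Assume C2.1 and C2.2. As $\tau\to0$, this law converges weakly to the law on the global minima that gives $m$ a weight proportional to $(\det\nabla^2f(m))^{-1/2}$.*

**Remark 3.2.** No global minimum is eliminated. Similarly, the mean time to cross a barrier of height $\Delta$ is asymptotic to $e^{\Delta/\tau}$ times a constant determined by two Hessians (Bovier et al. 2004). The distance from the minimum to the saddle enters neither formula.

### A Path-Following Bound

We need the lower bound of Freidlin and Wentzell (2012) with an error much smaller than the usual $o(1/\eta)$. Number the gradient steps of Algorithm 1 consecutively, with iterates $X_0,X_1,\dots$. Fix the times at which rounds start, and let $\bar k$ be the last such time with $\bar k\le k$. For a deterministic path $z_0=X_0,z_1,\dots,z_N$, define its residuals and its action by
$$r_k=\frac{z_{k+1}-z_k}{\eta}+\nabla f(z_k)+\lambda(z_k-z_{\bar k}),\qquad I=\frac\eta4\sum_{k<N}\|r_k\|^2 .$$

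**Lemma 3.3.** *Assume C2.1 and C2.4. If $N\eta\le\log^2(1/\eta)$ and $\max_k\|r_k\|=O(1)$, then*
$$\mathbb P\big(\|X_N-z_N\|\le\tfrac12\eta^{1/3}\big)\ge\exp\big(-I/\tau-C\log^4(1/\eta)\big).$$

The lemma covers SGD ($\lambda=0$) and both schemes of LRSGD.

## 4 Escape and Selection of LRSGD

### LRSGD-R: An Unbiased Preference for Width

**Definition 4.1 (LRSGD-R).** The $M_t$ are independent, with $\mathbb P(M_t=k)=\gamma(1-\gamma)^{k-1}$. We assume $\eta^b\le\gamma\le b\eta$ for some fixed $b\ge1$, and set
$$\rho=\frac{\gamma}{\sqrt\eta},\qquad \omega=\sqrt{\frac{2\lambda\log(1/\rho)}{\tau}}.\tag{1}$$

Zhang et al. take $\gamma=\log\frac1{1-\theta}\big/\log\frac1\theta$ with $\theta=\lambda\eta$. This choice satisfies the assumption and gives $\omega\sim\sigma^{-1}\sqrt{2\lambda\log(1/\eta)/\eta}$.

**Theorem 4.2 (Escape time of LRSGD-R).** *Assume C2.1, C2.2 and C2.4. Let $s$ be a pass such that $m=m^+(s)$ is the only critical point in $\Omega^+(s)$. Let $T_m$ be the first $t$ for which $w_t\in B_{m'}$ for some local minimum $m'\ne m$. Then, uniformly in $x\in B_m$,*
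$$\log\mathbb E_xT_m=\frac{f(s)-f(m)}\tau+(1+o(1))\,\omega L^+(s).$$

**Remark 4.3.** The following heuristic explains the formula. Suppose that a branch of length $L$ is climbed in rounds of length $h$. The penalty costs $\lambda h^2/(2\tau)$ per round in log-probability, so short rounds help. But the geometric law supplies such a short round only with probability about $\rho$. The total extra cost is
$$\frac Lh\Big(\frac{\lambda h^2}{2\tau}+\log\frac1\rho\Big),$$
whose minimum over $h$ is $\omega L$. The main work in the proof is to show that no other path or pattern of rounds does better.

The next theorem should be compared with Theorem 3.1.

**Theorem 4.4 (Stationary law of LRSGD-R).** *Assume C2.1, C2.2 and C2.4. The law of $w_t$ converges, from every starting point, to a unique stationary law $\pi$. For every local minimum $m$,*
$$\log\pi(B_m)=-\frac{f(m)-f_*}{\tau}-\omega R(m)+o(\omega).\tag{2}$$
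*If $U$ is any fixed neighborhood of the set of global minima with $R(m)=0$, then $\pi(U)\ge1-e^{-c\omega}$.*

**Remark 4.5.** On the local minima, LRSGD-R behaves like a Gibbs sampler for $f+\tau\omega R$. The weight $\tau\omega$ tends to zero, so no training loss is sacrificed in the limit. It is nevertheless much larger than the temperature, so it decides ties. This happens as $\theta\to0$, the limit in which the stability gain in the bounds of Zhang et al. disappears.

### LRSGD-C: A Biased Scheme

**Definition 4.6 (LRSGD-C).** Every round has $M_t=\lceil1/(\lambda\eta)\rceil$ steps.

We keep the inner step size constant, as in one of the experiments of Zhang et al. Then LRSGD-C and LRSGD-R with $\gamma=\lambda\eta$ have the same mean round length up to rounding, and they differ only in its randomness.

**Theorem 4.7 (Bias of LRSGD-C).** *Assume C2.4 and let $0<\ell<\lambda$. There is a loss $f:\mathbb R\to\mathbb R$ satisfying C2.1 and C2.2, with $|f''|\le\ell$ and a unique global minimum $m$, for which the stationary law of LRSGD-C satisfies*
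$$\pi([m-1,m+1])\le e^{-c/\eta}.$$

**Remark 4.8.** On the same loss, Theorem 4.4 gives this interval mass tending to one under LRSGD-R. A constant inner loop has no short rounds. Its penalty therefore contributes at order $1/\tau$, where it can outweigh a difference in depth.

## 5 Examples

**Width against curvature.** Take a one-dimensional double well with equally deep minima. Suppose that $L^+=2L^-$ and $f''(m^+)=100f''(m^-)$. The Gibbs law gives $m^+$ limiting mass $1/11$, while LRSGD-R gives it limiting mass $1$. Thus $R$ measures something different from Hessian flatness.

**Many wells on a line.** In one dimension every local maximum is a pass, and
$$R(m)=\int_0^m\operatorname{sign}f'(x)\,dx+\text{const}.$$
Of two global minima $m_1<m_2$, LRSGD-R prefers $m_1$ when $f$ is increasing on more than half of $[m_1,m_2]$. The sizes of the slopes play no role.

## 6 Conclusion

A local regularizer can select among global minima without biasing the loss. The geometric inner loop, introduced as an analytical convenience, achieves this, while a constant inner loop can fail. Our results assume isotropic Gaussian noise, isolated minima, and fixed $d$ and $\lambda$. They describe exponentially long runs and identify the selected minimum. They do not bound its test error.

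# Supplemental Material

Following Freidlin and Wentzell (2012), we observe the chain near the critical points. Let $\mathcal B=\bigcup_pB_p$ and $T=\min\{t\ge1:w_t\in\mathcal B\}$. An *excursion* is the polygonal line through $w_0,\dots,w_T$. We write $A\lesssim A'$ for $A\le e^{o(\omega)}A'$.

We use three simple facts repeatedly:

- $\omega\asymp\sqrt{\log(1/\eta)/\eta}$ and $\eta^b\le\rho\le b\sqrt\eta$.
- On $B_p$, we have $|f-f(p)|\le\frac\ell2\eta^{2/3}=o(\tau\omega)$.
- Outside $\mathcal B$, we have $\|\nabla f\|\ge c\eta^{1/3}$.

We also use the following standard result (Meyn and Tweedie 2009, Chapters 10 and 13). Suppose a chain on $\mathbb R^d$ has a transition density bounded below by a positive continuous function. Suppose also that $\mathbb E_xT$ is finite everywhere and bounded on the compact set $\mathcal B$. Then the chain converges in total variation to a unique stationary law $\pi$. For every set $E$ of positive volume, $\pi|_E$ is invariant for the chain observed on $E$. Finally, Kac's formula holds:
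$$\pi(A)=\int_{\mathcal B}\mathbb E_x\sum_{t=1}^T\mathbf 1_A(w_t)\,\pi(dx).\tag{3}$$

Sections A–C concern LRSGD-R.

## A Upper Bounds

Consider a round started at $x$. Put $g=\nabla f(x)$ and
$$Y_\alpha(z)=\exp\Big(\frac{f(z)-f(x)}\tau+\alpha\omega\|z-x\|\Big).$$

**Lemma A.1 (One round).** *Fix $0\le\alpha<\alpha'$. Uniformly in $x$ and $k\ge1$, with $a=\min(k\eta,1)$,*
$$\mathbb E\,Y_\alpha(x^k)\le\rho^{-\alpha'^2}e^{-ca^2\|g\|^2/\eta},\qquad \mathbb E\sup_{z\in[x,x^k]}Y_\alpha(z)\le2\rho^{-\alpha'^2}.\tag{4}$$
*Moreover, for $x\notin\mathcal B$,*
$$\mathbb E_xY_\alpha(w_1)\le C\rho^{1-\alpha'^2}/\|g\|.\tag{5}$$

*Proof.* Let $F$ be $f+\frac\lambda2\|\cdot-x\|^2$ minus its minimum value. It is $\mu$-strongly convex and $\Lambda$-smooth, where $\mu=\lambda-\delta$ and $\Lambda=\lambda+\ell$. For a small constant $\epsilon_0$, put
$$\epsilon=\epsilon_0a+\Lambda\eta\le2\epsilon_0\le\tfrac14,\qquad \beta=(1-\epsilon)/\tau.$$

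Given $x^j$, the next increment has law $N(-\eta v,2\eta\tau I)$ with $v=\nabla F(x^j)$. Smoothness and a Gaussian integral give
$$\mathbb E\big[e^{\beta(F(x^{j+1})-F(x^j))}\mid x^j\big]\le A^{-d/2}\exp\Big(\frac{\eta\|v\|^2}{4\tau}\Big[\frac{(1-2\epsilon)^2}{A}-1\Big]\Big),$$
where $A=1-2(1-\epsilon)\Lambda\eta\ge1-2\epsilon$. The bracket is at most $-2\epsilon$, and $\|v\|^2\ge2\mu F(x^j)$. So the right side is at most $\exp(C\eta-\epsilon\mu\eta\,\beta F(x^j))$.

By Jensen's inequality, $\phi_j=\log\mathbb Ee^{\beta F(x^j)}$ satisfies $\phi_{j+1}\le(1-\epsilon\mu\eta)\phi_j+C\eta$. We have $F(x)\ge\|g\|^2/(2\Lambda)$ and $\min(k\eta,1/\epsilon)\le1/\epsilon_0$. Iterating therefore gives
$$\log\mathbb Ee^{\beta(F(x^k)-F(x))}\le-c_1\epsilon_0a^2\|g\|^2/\tau+C/\epsilon_0,\tag{6}$$
where $c_1>0$ depends only on $\mu$ and $\Lambda$.

Next, let $r=\|z-x\|$. Since $f(z)-f(x)\le\|g\|r+\ell r^2/2$,
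$$\log Y_\alpha(z)-\beta(F(z)-F(x))\le\frac{(\epsilon\|g\|+\alpha\omega\tau)r}{\tau}-\frac{(\lambda-\epsilon\Lambda)r^2}{2\tau}\le\frac{(\epsilon\|g\|+\alpha\omega\tau)^2}{2\tau(\lambda-\epsilon\Lambda)}.\tag{7}$$
Because $\Lambda\eta\|g\|=o(\omega\tau)$, for any $\nu>0$ the last numerator is at most
$$(1+\nu)(\alpha+o(1))^2\omega^2\tau^2+(1+1/\nu)\epsilon_0^2a^2\|g\|^2.$$
Recall that $\omega^2\tau/(2\lambda)=\log(1/\rho)$. Fix $\alpha''\in(\alpha,\alpha')$, and choose first $\nu$ and then $\epsilon_0$ small. The right side of (7) is then at most
$$\alpha''^2\log(1/\rho)+c_1\epsilon_0a^2\|g\|^2/(2\tau).$$
Together with (6), this proves the first bound in (4).

Now let $z\in[x,x^k]$. By convexity, either $F(z)\le F(x^k)$ or $F(z)\le F(x)$. In the first case, (7) bounds $Y_\alpha(z)$ by the random variable whose mean we just estimated. In the second case,
$$\log Y_\alpha(z)\le\alpha\omega r-\lambda r^2/(2\tau)\le\alpha^2\log(1/\rho).$$
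This proves the second bound in (4).

Finally, for $x\notin\mathcal B$,
$$\sum_{k\ge1}\gamma(1-\gamma)^{k-1}e^{-ca^2\|g\|^2/\eta}\le\gamma\int_0^\infty e^{-cu^2\eta\|g\|^2}du+e^{-c\|g\|^2/\eta}\le\frac{C\rho}{\|g\|}.$$
This gives (5). ∎

Call $\psi\ge0$ *admissible* if it is $C^1$, has compact support, is constant near each critical point, and satisfies
$$\langle\nabla\psi,\nabla f\rangle\le\alpha\|\nabla f\|\quad\text{everywhere, for some }\alpha\in[0,1).$$
Only the uphill derivative is restricted. For admissible $\psi$, put $W=\exp(f/\tau+\omega\psi)$.

**Lemma A.2 (Drift).** *For $x\notin\mathcal B$, we have $\mathbb E_xW(w_1)\le\frac12W(x)$. For all $x$, we have $\mathbb E_x\sup_{[x,w_1]}W\le\eta^{-C}W(x)$.*

*Proof.* Let $P$ be the Lipschitz constant of $\psi$. Then $W(z)/W(x)\le Y_P(z)$, and the second claim follows from (4).

Put $Z=W(w_1)/W(x)$ and $\Delta=w_1-x$. We show that $\mathbb EZ\to0$ uniformly in $x\notin\mathcal B$. First,
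$$\mathbb E[Z;\|\Delta\|>\eta^{0.45}]\le e^{-\omega\eta^{0.45}}\,\mathbb EY_{P+1}(w_1)\to0.$$
So we restrict to $\|\Delta\|\le\eta^{0.45}$.

Fix $r_0>0$ such that $\psi$ is constant within distance $2r_0$ of each critical point. If $x$ is within $r_0$ of one, then $Z=Y_0(w_1)$. In that case (5) with $\alpha'=1/2$ gives the bound $C\eta^{3/8-1/3}\to0$.

For all other $x$ we have $\|g\|\ge c$. By (4), rounds with $M_0\eta>\eta^{0.45}$ contribute at most $\eta^{-C}e^{-c\eta^{-0.1}}$. So condition on $M_0=k$ with $a=k\eta\le\eta^{0.45}$.

We claim that the event $\|\Delta-ag\|>\sqrt\eta$ contributes $o(1)$, uniformly in $k$. Let $S_j=-\eta\sigma\sum_{i<j}\xi^i$ and $S^*=\max_{j\le k}\|S_j\|$. The recursion reads
$$x^j-x=-j\eta g+S_j-\eta\sum_{i<j}\big(\nabla F(x^i)-g\big).$$
Since $a\Lambda\le1/2$, it follows that $\max_{j\le k}\|x^j-x\|\le2(aG+S^*)$. The event $S^*>\eta^{0.4}$ has probability at most $Ce^{-c\eta^{-0.65}}$, while $Z\le e^{C\eta^{-0.55}}$. We may therefore discard it. On its complement,
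$$\Delta=-ag+S_k+O(\eta^{0.85}),\qquad Z\le e^{C\eta^{-0.15}}\exp\Big(\frac{\langle g,S_k\rangle-a\|g\|^2}\tau\Big).$$
The last exponential is the likelihood ratio that changes the law of $S_k$ from $N(0,2\tau aI)$ to $N(2ag,2\tau aI)$. The event in the claim forces $\|S_k-2ag\|>\sqrt\eta/2$. Its contribution is thus at most $Ce^{C\eta^{-0.15}-c\eta^{-0.45}}$, which proves the claim.

On the remaining event, $\|\Delta-ag\|\le\sqrt\eta$. Fix $\alpha<\alpha_1<\alpha'<1$. Uniform continuity of $\nabla\psi$ gives
$$\psi(w_1)-\psi(x)\le\alpha a\|g\|+P\sqrt\eta+o(\|\Delta\|)\le\alpha_1\|\Delta\|+C\sqrt\eta.$$
Since $\omega\sqrt\eta=o(\log(1/\rho))$, we get $Z\le\rho^{-o(1)}Y_{\alpha_1}(w_1)$. Averaging over $M_0$ by (5), this event contributes at most $C\rho^{1-\alpha'^2-o(1)}\to0$. ∎

Iterating the lemma gives $\mathbb E_x[W(w_t);T>t]\le\eta^{-C}2^{-t}W(x)$ for every $x$. Now sum over the segments of the excursion and apply Markov's inequality. For every closed set $\Gamma$,
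$$\mathbb P_x(\text{the excursion meets }\Gamma)\le\eta^{-C}\,W(x)\big/\inf_\Gamma W.\tag{8}$$
Taking $\psi=0$ also gives $\mathbb P_x(T>t)\le\eta^{-C}2^{-t}e^{(f(x)-f_*)/\tau}$. Hence $\mathbb E_xT<\infty$ for all $x$, and
$$\sup_{x\in\mathcal B}\mathbb E_xT^2\le C\eta^{-2}.\tag{9}$$
Rounds of length one supply a positive continuous lower bound on the transition density. This proves existence and uniqueness of $\pi$, and convergence to it.

The next construction uses the integral form of a converse Lyapunov function; compare Wilson (1969).

**Lemma A.3 (Test function).** *Let $s$ be a pass and let $K,\varepsilon>0$. There is an admissible $\psi$ with $\psi(m^+)=K$ and $\psi(s)\ge K+L^+-\varepsilon$ that vanishes at every critical point other than $s$ and $m^\pm$.*

*Proof.* Let $A$ be the compact arc formed by $s$, its two branches and $m^\pm$. Let $\Phi_t$ be the flow of $-\nabla f$. By the Hartman–Grobman theorem, a trajectory starting near $s$ either converges to $s$ or stays close to a branch until it leaves a fixed neighborhood of $s$. A trajectory close to a branch follows it into a small forward-invariant neighborhood of $m^+$ or $m^-$. So $A$ is asymptotically stable.

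Choose a smooth function $\psi_0$ of arc length on $A$, measured from $m^+$, as follows. It starts at $K$. It increases by at least $L^+-\varepsilon$ along a compact subarc of the open $+$ branch, with slope at most some $\alpha_0<1$. It is constant on either side of that subarc.

Extend $\psi_0$ to a thin bounded open neighborhood $N$ of $A$, using the tubular projection near the subarc and constants elsewhere. Along the subarc, $\nabla f$ is nonzero and tangent. So for $\alpha\in(\alpha_0,1)$ and $N$ thin enough,
$$\langle\nabla\psi_0,\nabla f\rangle\le\alpha\|\nabla f\|\quad\text{on }N.$$
We may also assume that $\overline N$ lies in the basin of attraction of $A$. In particular it contains no other critical point.

Take a smooth $\chi\ge0$ that vanishes near $A$ and is positive on $\partial N$. On the basin of $A$, set $V(x)=\int_0^\infty\chi(\Phi_tx)\,dt$. By asymptotic stability, the integral is locally over a bounded time interval, so $V$ is $C^1$, and $V=0$ near $A$. Also $\langle\nabla V,\nabla f\rangle=\chi\ge0$, and $v_0=\min_{\partial N}V>0$.

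Let $\vartheta$ be smooth and nonincreasing, with $\vartheta(0)=1$ and $\vartheta=0$ on $[v_0/2,\infty)$. Put $\psi=\vartheta(V)\psi_0$ on $N$ and $\psi=0$ elsewhere. Then $\psi$ is $C^1$ and equals $\psi_0$ near $A$. On $N$,
$$\langle\nabla\psi,\nabla f\rangle=\vartheta(V)\langle\nabla\psi_0,\nabla f\rangle+\psi_0\,\vartheta'(V)\,\chi\le\alpha\|\nabla f\|.\qquad∎$$

We say that an excursion *ends in* a set $\Omega$ if $w_T\in B_{p'}$ for a critical point $p'\in\Omega$. Otherwise it *ends outside* $\Omega$.

**Lemma A.4 (Exit).** *Let $s$ be a pass, let $p\in\Omega^+(s)$ be critical, and let $K,\varepsilon>0$. Uniformly in $x\in B_p$,*
$$\mathbb P_x\big(\text{the excursion ends outside }\Omega^+(s)\big)\lesssim\exp\Big(-\frac{f(s)-f(p)}\tau-\omega(L^+-\varepsilon)-\omega K\mathbf 1_{p\ne m^+}\Big).$$

*Proof.* Let $D$ be the open set of points whose descent trajectory eventually enters $\Omega^+(s)$. Both $D$ and $\partial D$ are invariant under the flow. The critical points in $D$ are exactly those in $\Omega^+(s)$.

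Each component of $\{f<f(s)\}$ is open, and is either contained in $D$ or disjoint from it. So $f\ge f(s)$ on $\partial D$. By invariance, a point of $\partial D$ with value $f(s)$ is critical. It is not a local minimum, since a local minimum attracts a whole neighborhood. By C2.2 it is therefore $s$. By coercivity, $f\ge f(s)+c$ on the part of $\partial D$ outside any fixed neighborhood of $s$.

An excursion that ends outside $\Omega^+(s)$ must meet
$$\Gamma=\partial D\cup\bigcup_{p'\in\partial D\text{ critical}}B_{p'}.$$
Take $\psi$ from Lemma A.3. It equals $\psi(s)$ near $s$ and is nonnegative everywhere. Since $\omega=o(1/\tau)$,
$$\inf_\Gamma\log W\ge f(s)/\tau+\omega\psi(s)-o(\omega).$$
Now apply (8). ∎

## B Lower Bounds

*Proof of Lemma 3.3.* Let $S_k$ be a random walk with $N(0,2\eta\tau I)$ increments, and let $\mathbb Q$ be the law of $(z_k+S_k)_{k\le N}$. Put
$$e_k=\nabla f(z_k+S_k)-\nabla f(z_k)+\lambda(S_k-S_{\bar k}).$$
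The walk is centered and $f$ has bounded second and third derivatives. Hence $\|\mathbb Ee_k\|+\mathbb E\|e_k\|^2\le CN\eta^2$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac\eta{4\tau}\sum_{k<N}\mathbb E\|r_k+e_k\|^2\le I/\tau+C(N\eta)^2.$$
The event $E$ in the lemma has $\mathbb Q(E)\ge1-\eta^2$ by a Gaussian tail bound. By data processing,
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$
Since $\eta^2I/\tau=o(1)$, the lemma follows. ∎

**Lemma B.1 (Ascent).** *Let $s$ be a pass. Uniformly in $x\in B_{m^+}$,*
$$\mathbb P_x\big(w_t\in B_s\text{ for some }t\le\eta^{-2}\big)\gtrsim\exp\Big(-\frac{f(s)-f(m^+)}\tau-\omega L^+\Big).$$

*Proof.* Run the $+$ branch upward, as a solution of $\dot\varphi=\nabla f(\varphi)$. It converges exponentially at both ends. So a piece of duration $O(\log(1/\eta))$ starts within $\eta$ of $m^+$ and ends within $\eta$ of $s$. Our reference path goes straight from $x$ to the start of this piece in $\lceil1/\eta\rceil$ equal steps. It then follows the piece, sampled at time intervals $\eta$.

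Rounds end after each step independently with probability $\gamma$. Require a round to end at the junction of the two parts and at the last step. Put $h=\omega\tau/\lambda$ and mark the curved part at arc length intervals $h$. Require also that a round end within the $\lceil\eta^{-1/2}\rceil$ steps following each mark, omitting any such window that reaches the last step.

A window covers length $O(\sqrt\eta)=o(h)$, so the windows are disjoint. Each requirement on a window holds with probability at least $\rho/2$. By (1), all requirements hold with probability at least
$$\gamma^2(\rho/2)^{L^+/h}=\exp\big(-\tfrac12\omega L^+-o(\omega)\big).$$

Fix any pattern of rounds that meets them. The straight part has residuals $O(\eta^{1/3})$, and so has action $O(\eta^{2/3})$. On the curved part, the $i$-th round covers a length $h_i\le(1+o(1))h$.

Write $v_k=z_{k+1}-z_k=\eta\nabla f(z_k)+O(\eta^2)$ and $u_k=z_k-z_{\bar k}$. Then $r_k=2v_k/\eta+\lambda u_k+O(\eta)$, so
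$$\frac\eta4\|r_k\|^2=f(z_{k+1})-f(z_k)+\lambda\langle v_k,u_k\rangle+O(\eta h^2+\eta^2).$$
Within round $i$,
$$\sum_k\langle v_k,u_k\rangle=\tfrac12\Big\|\sum_kv_k\Big\|^2-\tfrac12\sum_k\|v_k\|^2\le\tfrac12h_i^2.$$
Summing over rounds and using $\lambda h/\tau=\omega$, we obtain
$$I/\tau\le\frac{f(s)-f(m^+)}\tau+\tfrac12\omega L^++o(\omega).$$
Apply Lemma 3.3 and multiply the two probabilities. ∎

We will use the following observation. Let $p$ be a saddle and $\Omega$ a component of $\{f<f(p)\}$.

$(\ast)$ *An excursion that starts in $\Omega$ and avoids $\Gamma_p=\{f\ge f(p)-\ell\eta^{2/3}\}$ ends in $\Omega$.*

Indeed, such an excursion stays in $\Omega$, and $f<f(p)$ on the whole ball in which it ends.

**Lemma B.2 (Descent).** *Let $p$ be a saddle and $v$ a unit eigenvector of $\nabla^2f(p)$ with negative eigenvalue. Let $\Omega$ be the component of $\{f<f(p)\}$ that contains $p+tv$ for small $t>0$. Uniformly in $x\in B_p$, the excursion ends in $\Omega$ with probability $\gtrsim1$.*

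*Proof.* With probability at least $c\gamma$, the first round has exactly $\lceil1/\eta\rceil$ steps. The straight path from $x$ to $y=p+\eta^{0.3}v$ then has action $O(\eta^{0.6})$. By Lemma 3.3, we have $\|w_1-y\|\le\frac12\eta^{1/3}$ with probability at least $e^{-C\eta^{-0.4}}\gtrsim1$.

On this event, $w_1\in\Omega\setminus\mathcal B$ and $f(w_1)\le f(p)-c\eta^{0.6}$. By (8) with $\psi=0$, the rest of the excursion meets $\Gamma_p$ with probability $o(1)$. Now use $(\ast)$. ∎

For a pass $s$, the two signs of $v$ give the two components $\Omega^\pm(s)$.

## C Proofs of Theorems 4.2 and 4.4

*Proof of Theorem 4.2.* Put $Q=\exp\big((f(s)-f(m))/\tau+\omega L^+\big)$. In Lemma A.4 the number $\varepsilon$ is arbitrary. So each excursion from $B_m$ ends in another ball with probability $\lesssim1/Q$, and $\mathbb E_xT_m\gtrsim Q$.

For the upper bound, start anywhere in $\mathcal B$. A bounded number of applications of Lemma B.2 leads to the ball of a local minimum. If that minimum is $m$, use Lemma B.1 to reach $B_s$. Then use Lemma B.2 repeatedly to reach a minimum in $\Omega^-(s)$.

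Thus, with probability $\gtrsim1/Q$, a minimum other than $m$ is reached within $2\eta^{-2}$ excursions. The expected number of excursions needed is therefore $\lesssim Q$. By (9), each has conditional mean duration $O(1/\eta)$. Hence $\mathbb E_xT_m\lesssim Q$. ∎

*Proof of Theorem 4.4.* Put $q(p)=\pi(B_p)e^{f(p)/\tau}$. The measure $\pi|_{\mathcal B}$ is invariant for the chain observed on $\mathcal B$. So for any collection of balls, the stationary flux into it equals the flux out of it.

*Step 1: saddles.* Let $p$ and $\Omega$ be as in Lemma B.2, and consider the balls centered in $\Omega$. The flux into them is $\gtrsim\pi(B_p)$. By $(\ast)$ and (8) with $\psi=0$, the flux out is
$$\lesssim\sum_{p'\in\Omega}\pi(B_{p'})\,e^{-(f(p)-f(p'))/\tau}.$$
Hence $q(p)\lesssim\max_{p'\in\Omega}q(p')$. Induction on the value of the saddle gives
$$q(p)\lesssim\max\{q(m):m\in\Omega\text{ a local minimum}\}.\tag{10}$$

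*Step 2: passes.* We prove by induction on $f(s)$ that, for both signs,
$$\log q(s)=\log q(m^\pm(s))-\omega L^\pm(s)+o(\omega).\tag{11}$$
By symmetry it suffices to treat the sign $+$.

Under stationarity, a visit to $B_s$ within $\eta^{-2}$ rounds has probability at most $2\eta^{-2}\pi(B_s)$. So Lemma B.1 gives $q(s)\gtrsim q(m^+)e^{-\omega L^+}$.

For the reverse bound, recall that the minima in $\Omega^+(s)$ are connected by lower passes. The induction hypothesis and (10) then give a constant $K>0$ such that $q(p)\le e^{K\omega}q(m^+)$ for every critical point $p\in\Omega^+(s)$. By Lemma B.2, the flux into the balls of $\Omega^+(s)$ is $\gtrsim\pi(B_s)$. Bound the flux out by Lemma A.4 with this $K$. We obtain
$$q(s)\lesssim e^{-\omega(L^+-\varepsilon)}\Big(q(m^+)+e^{-K\omega}\sum_{p\in\Omega^+(s),\,p\ne m^+}q(p)\Big)\lesssim e^{-\omega(L^+-\varepsilon)}q(m^+).$$
Since $\varepsilon$ is arbitrary, (11) follows.

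*Step 3: normalization.* Let $m_*$ be a global minimum with $R(m_*)=0$. Summing (11) along the tree gives
$$\log\frac{\pi(B_m)}{\pi(B_{m_*})}=-\frac{f(m)-f_*}\tau-\omega R(m)+o(\omega).$$
By (10), each saddle $p$ has $\pi(B_p)\le e^{-c/\eta}\pi(B_{m_*})$. Hence $\pi(\mathcal B)\lesssim\pi(B_{m_*})$. By (3) and (9), $\pi(\mathcal B)\ge c\eta$. So $\log\pi(B_{m_*})=o(\omega)$, which proves (2).

*Step 4: concentration.* Apply (3) with $A=U^c$. The balls not centered at a global minimum with $R=0$ have total mass at most $e^{-c\omega}$. By (9), they contribute at most $C\eta^{-1}e^{-c\omega}$.

An excursion from any other ball can leave $U$ only by crossing a small fixed sphere on which $f\ge f_*+c$. By (8), this has probability at most $e^{-c/\eta}$. By Cauchy–Schwarz and (9), these balls contribute at most $C\eta^{-1}e^{-c/(2\eta)}$. ∎

## D Proof of Theorem 4.7

Replacing $(f,\lambda,\sigma,\eta)$ by $(f/\lambda,1,\sigma/\lambda,\lambda\eta)$ leaves the iterates unchanged. So we assume $\lambda=1$ and $M=\lceil1/\eta\rceil$. The bounds (4) hold for each fixed $k$, and we may use them with $\rho=\sqrt\eta$. Taking $k=M$ gives both conclusions of Lemma A.2 for $\psi=0$. As before, the stationary law exists and is unique.

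**A cheaper slope.** Put $D=1-e^{-1}$ and $\kappa=2e/(e+1)$. On $[0,1]$ define
$$u(t)=\frac{2e^t+(e-1)e^{-t}}{e+1}-1,\qquad r(t)=\dot u+u+1=\frac{4e^t}{e+1}.$$
Then $u(0)=0$, $u(1)=D$, $\dot u>0$ and $\frac14\int_0^1r^2=\kappa D$.

The ratio $r/\dot u$ is not constant. So there is a smooth $\phi$, supported in $(0,D)$, with $\int\phi=0$ and $\int_0^1r\,\phi(u)\,dt<0$. After multiplying $\phi$ by a small positive constant, we have $|\phi|\le\frac12$, $|\phi'|\le\ell$ and
$$\frac14\int_0^1\big(r+\phi(u)\big)^2dt=\kappa'D\quad\text{with }\kappa'<\kappa.$$
Extend $\phi$ with period $D$.

**The loss.** Fix a smooth odd transition from $-1$ to $1$ over a bounded interval. Choose it with slope in $[0,\ell]$ and with positive slope at its zero. For a large integer $n$, let $f'$ consist of the following pieces, from left to right:

1. the constant $-1$, followed by the transition, whose zero is $m$;
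2. a first ramp $[0,nD]$, on which $f'=1+\phi$;
3. the negative of the transition;
4. a second ramp of length $nD-1$, on which $f'=-1$;
5. the transition, followed by the constant $1$.

The second minimum is higher than $m$ by exactly $1$, and C2.1 and C2.2 hold. Put $H=3\sqrt n$ and $E=[m-1,m+1]$. Let $U$ be the right half-line that begins a distance $H$ before the right end of the second ramp. Constants in $O(1)$, $O(\sqrt n)$ and $O(n)$ below do not depend on $n$, and $\eta$ is small given $n$.

**From $E$ to $U$.** Use the following reference path, sampling each round at the times $k/M$. Go straight to $0$ in one round. Follow translates of $u$ for $n$ rounds. Cross the top in one straight round. Then follow translates of $1-e^{-t}$, which have residuals $O(\eta)$, until a round ends at least $1$ inside $U$.

This takes $N\le2n+2$ rounds and has action $\kappa'nD+O(1)$. By Lemma 3.3,
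$$p_1:=\inf_{x\in E}\mathbb P_x(w_N\in U)\ge\exp\big(-(\kappa'nD+O(1))/\tau\big).$$

**From $U$ to $E$.** Let $p_2$ be the supremum, over starting points in $U$, of the probability of hitting $E$ before returning to $U$.

Call a round *large* if some inner iterate is farther than $H$ from the start of the round. We have
$$x^k-x^0=-\eta\sum_{j<k}(1-\eta)^{k-1-j}\big(f'(x^j)+\sigma\xi^j\big).$$
This is a term bounded by $2$ plus a centered Gaussian of variance at most $2\tau$. So, given the past, a round is large with probability at most
$$2Me^{-(H-2)^2/(4\tau)}\le e^{-2\kappa nD/\tau},$$
where we used $\kappa D<1$ and took $n$ large.

Let $J$ be the part of the second ramp at distance at least $H$ from both of its ends. Unless the first round is large, it ends either in $U$ or in $J$ within $H$ of the right end of $J$. From there, until it leaves $J$ or has a large round, the chain agrees with LRSGD-C for the linear loss $-x$ driven by the same noise.

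That process is a Gaussian random walk. Its increments have mean $D+O(\eta)$ and variance $\tau(1-e^{-2}+O(\eta))$, so it leaves $J$ after $O(n)$ steps in expectation. Note that $2D/(1-e^{-2})=\kappa$. By the exponential martingale inequality, the walk ever moves a distance $y$ to the left of its start with probability at most $e^{-(\kappa-o(1))y/\tau}$.

Take $y=nD-1-3H$ and add the probability of a large round. This gives
$$p_2\le\exp\big(-(\kappa nD-O(\sqrt n))/\tau\big).$$

**Balance.** Observe the stationary chain on $E\cup U$. The flux from $E$ to $U$ equals the flux from $U$ to $E$, which is at most $p_2$. A trajectory with $w_0\in E$ and $w_N\in U$ makes a transition from $E$ to $U$ within $N$ observed steps. Hence $\pi(E)\,p_1\le Np_2$. Since $\kappa'<\kappa$, a sufficiently large fixed $n$ gives $\pi(E)\le e^{-c/\eta}$. ∎
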